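\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}

\title{Refreshed Bias-Variance Reduced Local SGD and the Optimal\\ Communication Complexity of Nonconvex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced local methods save communication when the workers' objectives have similar Hessians. With $\B$ gradient evaluations per worker and round, the guarantees of BVR-L-SGD and CE-LSGD contain a term of order $1/(\sqrt{\B}\eps)$, whereas the known lower bound has $1/(\B\eps)$. We show that the correct order is $\sqrt{1+\min\{\B,m\}}/(\B\eps)$, where $m$ is the smaller of the local sample size and the noise level $\sigma^2/\eps$. The upper bound is attained by a method that refreshes its gradient estimator between communications. It needs no additional assumption, and it improves this term by a factor of order $\sqrt{\B/m}$ when $\B\ge m\ge1$. The lower bound holds for all randomized algorithms and any number of workers, even though every sample loss is smooth. Together they determine the dimension-free minimax number of communication rounds up to universal constants, for both offline and online problems.
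\end{abstract}

\section{Introduction}

In \emph{federated learning} \citep{mcmahan2017}, $P$ workers fit one model to data that they hold separately. A synchronization usually costs far more than a gradient evaluation. It is therefore natural to allow each worker $\B$ evaluations per round, and to count the rounds needed to reach $\E\|\nabla f(x)\|^2\le\eps$.

\emph{Minibatch methods} spend the whole budget on one update. Even with recursive variance reduction \citep{nguyen2017,fang2018,li2021}, their guarantees never fall below $L\Delta/\eps$ rounds, where $L$ is the smoothness and $\Delta$ is the initial gap.

\emph{Local methods} can do better when the local Hessians differ by at most $\zeta\ll L$. \citet{murata2021} proved that their Bias-Variance Reduced Local SGD (BVR-L-SGD) needs
\begin{equation}\label{eq:old}
O\left(1+\frac{N}{\B P}+\frac{\Delta}{\eps}\left(\zeta+\frac{L}{\sqrt{\B}}+\frac{L\sqrt N}{\B P}\right)\right)
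\end{equation}
rounds. Here $N=\min\{n,\sigma^2/\eps\}$, $n$ is the total number of samples, and $\sigma^2$ bounds the gradient variance.

\citet{patel2022} obtained the online case of \eqref{eq:old} with a lighter method, CE-LSGD. They also proved a lower bound for zero-respecting algorithms. It is tight for exact gradients but leaves a gap for stochastic ones (see also \citealp[Chapter 6]{patel2025}): \emph{it has $L/\B$ where \eqref{eq:old} has $L/\sqrt{\B}$}. Moreover, its stochastic instances are only required to be smooth in mean square, while Murata and Suzuki assume that each sample loss is smooth.

The term in doubt is the one that adding workers does not reduce, so it measures what local computation is worth. This leads to our question: \textbf{\emph{can \eqref{eq:old} be improved under the same assumptions, and what is the smallest possible number of rounds?}}

\begin{table}[t]
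\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Result & Coefficient of $\Delta/\eps$ & Restrictions\\
\midrule
Minibatch SARAH or SPIDER & $L+\frac{L\sqrt N}{\B P}$ & none\\
BVR-L-SGD \citep{murata2021} & $\zeta+\frac{L}{\sqrt\B}+\frac{L\sqrt N}{\B P}$ & none\\
CE-LSGD \citep{patel2022} & $\zeta+\frac{L}{\sqrt\B}+\frac{L\sqrt N}{\B P}$ & online\\
CE-LGD \citep{patel2022} & $\zeta+\frac{Ln}{\B P}$ & full gradients, $\B\ge n/P$\\
Lower bound \citep{patel2022} & $\zeta+\frac{L}{\B}+\frac{L\sqrt N}{\B P}$ & see caption\\
\midrule
R-BVR (Corollary \ref{cor:upper}) & $\zeta+\frac{L\sqrt{1+\min\{\B,m\}}}{\B}+\frac{L\sqrt N}{\B P}$ & none\\
Lower bound (Theorem \ref{thm:lower}) & $\zeta+\frac{L\sqrt{1+\min\{\B,m\}}}{\B}+\frac{L\sqrt N}{\B P}$ & $P\ge2$, $\eps\le L\Delta/2$\\
\bottomrule
\end{tabular}
\caption{Orders of the number of rounds, without the additive term $1+N/(\B P)$. Here $m=\min\{n/P,\sigma^2/\eps\}$. A full local gradient is charged $n/P$ evaluations. The earlier lower bound concerns online problems, zero-respecting algorithms and mean-square smooth oracles. It is shown with no constraint on first-order heterogeneity.}
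\label{tab:comparison}
\end{table}

\subsection*{Main Contributions}

We answer both parts of the question with a method called Refreshed BVR-L-SGD (R-BVR) and a matching lower bound. Table \ref{tab:comparison} gives the comparison.

\textbf{Algorithmic Features.} In BVR-L-SGD, sampling error accumulates over an entire local run. R-BVR \emph{periodically discards this error without communicating}, by estimating anew how much the local gradient has changed since the last synchronization. This costs a constant factor in computation.

\textbf{Theoretical Features.} Let $m=\min\{n/P,\sigma^2/\eps\}$. Let $\delta$ be the mean-square Lipschitz constant of the gradient noise; the choice $\delta=L$ is always valid. For $P\ge2$ and $\eps\le L\Delta/2$, we prove that \textbf{\emph{the minimax number of rounds is of order}}
\begin{equation}\label{eq:rate}
\mathcal R(\zeta):=1+\frac{N}{\B P}+\frac{\Delta}{\eps}\left(\zeta+\frac{L}{\B}+\frac{\delta\sqrt{\min\{\B,m\}}}{\B}+\frac{\delta\sqrt N}{\B P}\right).
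\end{equation}
No logarithmic factor is hidden. There are three consequences.
\begin{itemize}
\item The bound \eqref{eq:old} is not optimal in general. Its term $L/\sqrt\B$ improves when $\B\gg1+m$, and also when $\delta\ll L$ and $\B\gg1$.
\item The rate $L/\B$ left open by the earlier lower bound is not attainable in general. If $\B\le m$ and $\delta=L$, then $L/\sqrt\B$ is necessary, however many workers take part.
\item Suppose also that the local gradients differ by at most $\zeta_1$. The term $\zeta\Delta/\eps$ disappears when $\zeta_1^2\le\eps/48$, but is needed in full once $\zeta_1^2$ exceeds a universal multiple of $\eps$. The corresponding term in the lower bound of \citet{patel2022} is $\min\{\zeta_1^2,\zeta\Delta\}/\eps$.
\end{itemize}

\textbf{Other Related Work.} SCAFFOLD \citep{karimireddy2020} corrects local gradients with control variates. \citet{tovmasyan2026} analyze variants of it under Hessian similarity, with lower bounds specific to those methods. \citet{jiang2024,jiang2025} give nonconvex guarantees under similarity that use exact local gradients. As they do, we let one fixed worker carry out the local steps. For homogeneous convex problems, \citet{woodworth2021} determined the minimax rate up to logarithmic factors.

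The closest work to our lower bound is that of \citet{peng2026}. They proved that sequential finite-sum optimization with individually smooth losses requires $\Omega(n+\sqrt nL\Delta/\eps)$ evaluations. We use their \emph{dense weak hiding} design, in which each block of a gated chain has a hidden sign vector that every sample reveals only weakly, and their coupling with a truncated oracle. Their theorem involves neither communication nor a variance constraint. We add three ingredients for our setting: weights that bound the noise independently of the chain length, Gaussian noise centered within each worker, and a hiding estimate that holds simultaneously for all queries of all workers.

The chain and the radial map go back to \citet{carmon2020}. Our weights play the role of the smoothed indicators of \citet{arjevani2023}. Giving alternate links to different workers is due to \citet{arjevani2015}, and our description of algorithms follows \citet{woodworth2018}.

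\section{Problem Definition and Assumptions}

This section fixes the notation, the computational model and the problem class.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $[k]=\{1,\dots,k\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The symbols $O,\Omega,\Theta,\lesssim$ hide universal constants only.

\subsection{Problem Setting}

The objective on $\R^d$ is
\[
f(x)=\frac1P\sum_{p=1}^Pf_p(x),\qquad f_p(x)=\E_{z\sim D_p}[\ell(x,z)].
\]
In the \emph{offline} case, $D_p$ is uniform on $h=n/P$ samples $z_{p,1},\dots,z_{p,h}$. In the \emph{online} case, the $z_{p,i}\sim D_p$, $i\ge1$, are independent, and we set $n=h=\infty$. Throughout,
\[
\nu=\sigma^2/\eps,\qquad m=h\wedge\nu,\qquad N=n\wedge\nu .
\]

A query of worker $p$ is a pair $(x,i)$. The reply is the value and gradient of $\ell(\cdot,z_{p,i})$ at $x$. Indices may be reused.

An $R$-round algorithm has a \emph{slot} $(r,p,l)\in[R]\times[P]\times[\B]$ for the $l$-th query of worker $p$ in round $r$, and one further slot for the output $x^{\out}$. The \emph{ancestors} of $(r,p,l)$ are all slots of earlier rounds and the slots $(r,p,l')$ with $l'<l$. Every query slot is an ancestor of the output slot. The choice made at a slot is any measurable function of a shared random seed and the replies at its ancestors. In particular, the lower bound permits messages of any size. Our algorithm needs only aggregations and broadcasts of vectors in $\R^d$.

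The budget $\B$ is a cap on every round. One may instead prescribe round lengths that average $\B$, where the length of a round is the largest number of queries made by one worker. This describes BVR-L-SGD. Cutting the long rounds restores the cap and at most doubles the number of rounds.

\subsection{Theoretical Assumptions}

The first four assumptions are those of \citet{murata2021}, with the initial gap made explicit and the initial point placed at $0$. They are required for all $x,y\in\R^d$ and $p,p'\in[P]$.

\begin{assumption}[Heterogeneity]\label{as:het}
Each $f_p$ is $C^2$, and $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla\ell(x,z)-\nabla\ell(y,z)\|\le L\|x-y\|$ for every sample $z$.
\end{assumption}
\begin{assumption}[Initial gap]\label{as:gap}
The minimum of $f$ is attained, and $f(0)-\min f\le\Delta$.
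\end{assumption}
\begin{assumption}[Bounded gradient variance]\label{as:var}
$\E_{z\sim D_p}\|\nabla\ell(x,z)-\nabla f_p(x)\|^2\le\sigma^2$.
\end{assumption}

We track one more parameter, called the Hessian variance by \citet{szlendak2022}.

\begin{assumption}[Smoothness of the noise]\label{as:delta}
\[
\E_{z\sim D_p}\|\nabla\ell(x,z)-\nabla\ell(y,z)-\nabla f_p(x)+\nabla f_p(y)\|^2\le\delta^2\|x-y\|^2 .
\]
\end{assumption}

A variance is at most the second moment, so \emph{Assumption \ref{as:smooth} implies Assumption \ref{as:delta} with $\delta=L$}. That choice gives the original problem class. We take $L,\Delta,\eps>0$ and $\sigma\ge0$, and without loss of generality $0\le\delta\le L$ and $0\le\zeta\le2L$.

Call an instance \emph{admissible} if it satisfies Assumptions \ref{as:het}--\ref{as:delta}. The minimax complexity $R^*$ is the least $R$ such that, in every dimension, some $R$-round algorithm achieves $\E\|\nabla f(x^{\out})\|^2\le\eps$ on all admissible instances.

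\section{Approach and Proposed Algorithms}

We first explain the method informally and then state it.

\subsection{Core Concepts and Approach}

\textbf{Bias Reduction.} Worker 1 starts from $y_0$ with an estimate $v_0$ of $\nabla f(y_0)$. At a later point $y$, it uses $v_0+\nabla f_1(y)-\nabla f_1(y_0)$ as a proxy for $\nabla f(y)$. The added bias is at most $\zeta\|y-y_0\|$.

\textbf{Variance Reduction.} BVR-L-SGD estimates $\nabla f_1(y)-\nabla f_1(y_0)$ by summing sampled increments along the local path. Over $K$ steps with one sample each, the accumulated variance limits the step size to order $1/(\delta\sqrt K)$. With $K=\B$ and $\delta=L$, this produces the term $L/\sqrt\B$.

\textbf{Local Refresh.} The difference $\nabla f_1(y)-\nabla f_1(y_0)$ depends on local data alone. A batch of size $Q=O(1+m)$ estimates it with mean squared error $O(\eps)$, however far $y$ has moved. Doing so every $Q$ steps costs $O(1)$ evaluations per step, and relaxes the limit on the step size to order $1/(\delta\sqrt{Q\wedge K})$. This is the restart of SARAH and SPIDER \citep{nguyen2017,fang2018}, applied to the local correction. Nested reference points of this kind also appear in \citet{zhou2018}.

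\subsection*{Concrete Algorithm}

A \emph{$b$-batch} $Z$ of worker $p$ is the whole local dataset if $b\ge h$. Otherwise it consists of $b$ fresh independent draws from $D_p$. Let $g_Z(x)$ be the average of $\nabla\ell(x,z)$ over $Z$, and put
\[
g_Z(x,y)=g_Z(x)-g_Z(y),\qquad \sigma_b^2=\mathbf 1_{b<h}\,\sigma^2/b .
\]
For fixed $x$ and $y$, both estimators are unbiased. Assumptions \ref{as:var} and \ref{as:delta} give
\begin{equation}\label{eq:batch}
\begin{aligned}
\E\|g_Z(x)-\nabla f_p(x)\|^2&\le\sigma_b^2,\\
\E\|g_Z(x,y)-\nabla f_p(x)+\nabla f_p(y)\|^2&\le(4\sigma_b^2)\wedge\big(\delta^2\|x-y\|^2/b\big).
\end{aligned}
\end{equation}

Algorithm \ref{alg:main} keeps the outer structure of BVR-L-SGD, with $S$ stages of $T$ iterations. The refresh is line 3 of Algorithm \ref{alg:local}.

\begin{algorithm}[ht]
\caption{R-BVR$(\eta,\widetilde b,Q,K,T,S)$}\label{alg:main}
\begin{algorithmic}[1]
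\STATE Set $x_0=0$.
\FOR{$t=0$ to $ST-1$}
\IF{$T$ divides $t$}
\STATE Each worker $p$ draws a $\widetilde b$-batch $Z_p$. Aggregate $\widetilde v_t=\frac1P\sum_pg_{Z_p}(x_t)$.
\ELSE
\STATE Each worker $p$ draws a $K$-batch $Z_p$. Aggregate $\widetilde v_t=\widetilde v_{t-1}+\frac1P\sum_pg_{Z_p}(x_t,x_{t-1})$.
\ENDIF
\STATE Worker 1 computes $(y_{t,0},\dots,y_{t,K})=$ Local-Routine$(x_t,\widetilde v_t,\eta,Q,K)$.
\STATE Broadcast $x_{t+1}=y_{t,K}$.
\ENDFOR
\STATE \textbf{Return} $x^{\out}=y_{t,k}$, with $(t,k)$ uniform on $\{0,\dots,ST-1\}\times\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Local-Routine$(y_0,v_0,\eta,Q,K)$}\label{alg:local}
\begin{algorithmic}[1]
\FOR{$k=0$ to $K-1$}
\IF{$k>0$ and $Q$ divides $k$}
\STATE Draw a $Q$-batch $Z$ and set $v_k=v_0+g_Z(y_k,y_0)$.
\ELSIF{$k>0$}
\STATE Draw a $1$-batch $Z$ and set $v_k=v_{k-1}+g_Z(y_k,y_{k-1})$.
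\ENDIF
\STATE Set $y_{k+1}=y_k-\eta v_k$.
\ENDFOR
\STATE \textbf{Return} $(y_0,\dots,y_K)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Communication and computation]
Local-Routine makes at most $2K+2Q\lfloor(K-1)/Q\rfloor\le4K$ queries. Suppose $K=\B$ and $\widetilde b\le T\B$. In Algorithm \ref{alg:main}, line 4 then fits in $T$ rounds, line 6 in two rounds, and line 8 in four. The whole run takes at most $7ST$ rounds.
\end{remark}

\section{Convergence Analysis}

Assumptions \ref{as:het}--\ref{as:delta} are in force throughout this section. The proofs are in Appendices \ref{app:local} and \ref{app:global}. We write $\bar Q=(Q\wedge K)-1$.

\subsection{Analysis of Local-Routine}

Fix the inputs $y_0,v_0$, and let $V=\frac1K\sum_{k<K}\E\|v_k\|^2$. We begin with a standard inequality, used for example by \citet{li2021}.

\begin{lemma}[Descent]\label{lem:descent}
If $\eta\le1/(2L)$, then for $0\le k<K$,
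\[
\|\nabla f(y_k)\|^2+\tfrac12\|v_k\|^2\le\frac2\eta\big(f(y_k)-f(y_{k+1})\big)+\|v_k-\nabla f(y_k)\|^2 .
\]
\end{lemma}

The refresh enters through the next lemma, where $\delta^2$ is multiplied by $\bar Q$ instead of $K$.

\begin{lemma}\label{lem:local}
Local-Routine satisfies
\[
\frac1K\sum_{k<K}\E\|v_k-\nabla f(y_k)\|^2\le3\|v_0-\nabla f(y_0)\|^2+12\sigma_Q^2+3\eta^2(\delta^2\bar Q+\zeta^2K^2)V .
\]
\end{lemma}

The two lemmas bound the progress of one local run.

\begin{proposition}\label{prop:local}
If $\eta\le1/(2L)$ and $\eta^2(\delta^2\bar Q+\zeta^2K^2)\le1/12$, then
\[
\frac1K\sum_{k<K}\E\|\nabla f(y_k)\|^2+\frac V4\le\frac{2\big(f(y_0)-\E f(y_K)\big)}{\eta K}+3\|v_0-\nabla f(y_0)\|^2+12\sigma_Q^2 .
\]
\end{proposition}

\subsection{Analysis of R-BVR}

Let $V_t$ be the unconditional expectation of $\frac1K\sum_{k<K}\|v_k\|^2$ at iteration $t$. It remains to control the error of the aggregated estimator.

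\begin{lemma}\label{lem:global}
R-BVR satisfies
\[
\sum_{t<ST}\E\|\widetilde v_t-\nabla f(x_t)\|^2\le\frac{ST\sigma_{\widetilde b}^2}{P}+\frac{\eta^2\delta^2K(T-1)}{P}\sum_{t<ST}V_t .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let
\begin{equation}\label{eq:eta}
\frac1\eta=2L+4\zeta K+4\delta\sqrt{\bar Q}+4\delta\sqrt{K(T-1)/P}.
\end{equation}
Then R-BVR satisfies
\[
\E\|\nabla f(x^{\out})\|^2\le\frac{2\Delta}{\eta KTS}+\frac{3\sigma_{\widetilde b}^2}{P}+12\sigma_Q^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
Choose $\eta$ by \eqref{eq:eta}, with
\begin{gather*}
K=\B,\qquad \widetilde b=h\wedge\big(1+\lfloor12\nu/P\rfloor\big),\qquad Q=h\wedge\big(1+\lfloor48\nu\rfloor\big),\\
T=\lceil\widetilde b/\B\rceil,\qquad S=\lceil8\Delta/(\eta KT\eps)\rceil .
\end{gather*}
Then R-BVR achieves $\E\|\nabla f(x^{\out})\|^2\le3\eps/4$ in $O(\mathcal R(\zeta))$ rounds, with $\mathcal R$ as in \eqref{eq:rate}.
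\end{corollary}

\begin{remark}[Communication efficiency]
The order of $\mathcal R(\zeta)$ never exceeds \eqref{eq:old}, and it can be polynomially smaller. For example, take an online problem with $L=\delta=\Delta=\sigma=1$, $\zeta\le\eps$ and $\B=\lceil\eps^{-3/2}\rceil$. Then \eqref{eq:old} is of order $\eps^{-1/4}$, while R-BVR needs $O(1)$ rounds.
\end{remark}

\begin{remark}[Mean-square smoothness]
Given Assumption \ref{as:delta}, the proofs use Assumption \ref{as:smooth} only through the $L$-smoothness of $f$. Each random draw is evaluated at no more than two points. Thus the upper bound also holds for mean-square smooth two-point oracles.
\end{remark}

\section{Lower Bound}

We now show that Corollary \ref{cor:upper} is optimal. The proofs are in Appendix \ref{app:lower}. The hard instances are offline, so we take $n<\infty$ until Theorem \ref{thm:lower}.

\subsection{Hard Instances}

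Write $x=(x^{(1)},\dots,x^{(J)})$ with blocks in $\R^{d_0}$, and let $u_1,\dots,u_J\in\R^{d_0}$ be unit vectors. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\psi_0=1$ and, for $j\in[J]$,
\[
\rho(w)=\frac{w}{\sqrt{1+\|w\|^2}},\qquad s_j=\langle u_j,\rho(x^{(j)})\rangle,\qquad \psi_j=\psi(s_j),\qquad \Sigma_j=\sum_{j'=j}^J\psi_{j'} .
\]
For $\theta=(\theta_1,\dots,\theta_J)\in(\R^{d_0})^J$, define
\[
F(x)=\frac{\|x\|^2}{8}-\sum_{j=1}^J\psi_{j-1}(1+s_j),\qquad
G(x,\theta)=\sum_{j=1}^J\psi_{j-1}e^{-\Sigma_j}\langle\theta_j,\rho(x^{(j)})\rangle .
\]
After rescaling, $F$ will be the objective and $G$ will carry the noise or the heterogeneity.

\begin{lemma}\label{lem:chain}
There is a universal constant $C_0\ge1$ such that:
\begin{enumerate}
\item[(i)] $F$ attains its minimum, and $F(0)-\min F\le2J$;
\item[(ii)] $\|\nabla^2F\|\le C_0$, and both $\|\nabla_xG\|$ and $\|\nabla_x^2G\|$ are at most $C_0\max_j\|\theta_j\|$;
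\item[(iii)] if $s_J<1/2$, then $\|\nabla F(x)\|\ge1/16$.
\end{enumerate}
\end{lemma}

For each $j$, independently, we draw a \emph{table}. It consists of $u_j$, uniform on $\{\pm d_0^{-1/2}\}^{d_0}$, and vectors $a_{p,i,j}$ for $(p,i)\in[P]\times[h]$. There are two kinds.
\begin{itemize}
\item A \emph{noisy table of width $W\ge0$} has
\[
a_{p,i,j}=u_j+16\sqrt W\Big(\xi_{p,i,j}-\frac1h\sum_{i'=1}^h\xi_{p,i',j}\Big),
\]
where the $\xi_{p,i,j}\sim\mathcal N(0,\mathrm{Id}/d_0)$ are independent of each other and of $u_j$.
\item An \emph{alternating table}, for $P\ge2$, has $a_{p,i,j}=0$ if $p\equiv j\pmod 2$, and $a_{p,i,j}=(P/P_j)u_j$ otherwise. Here $P_j\ge P/3$ is the number of $p\in[P]$ with $p\not\equiv j\pmod2$.
\end{itemize}
The unscaled loss of sample $(p,i)$ is
\[
H_{p,i}(x)=F(x)-G\big(x,(a_{p,i,j}-u_j)_{j\in[J]}\big).
\]
Since $G$ is linear in $\theta$, the average of all the $H_{p,i}$ is $F$. With noisy tables, the average within each worker is already $F$.

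\subsection{Analysis of Arbitrary Algorithms}

Call $I\subseteq[P]\times[h]$ \emph{$W$-small} if $|I|\le W$ and $I$ contains at most $h/2$ pairs from each worker. The entries in such a set reveal little about the hidden vector.

\begin{lemma}\label{lem:hide}
Let $(u,(a_{p,i}))$ be one noisy table of width $W$, and let $I$ be a fixed $W$-small set. Let $y$, with $\|y\|\le1$, be a measurable function of $(a_{p,i})_{(p,i)\in I}$ and of randomness independent of the table. Then $\Pr(\langle u,y\rangle\ge1/4)\le e^{-d_0/128}$.
\end{lemma}

A \emph{schedule of length $J$} assigns a level $\lambda(q)\in[J]$ to every slot $q$. The output must have level $J$, and no ancestor of $q$ may have level above $\lambda(q)$. The \emph{peers} of $q$ are its ancestors of the same level. The schedule has \emph{width $W$} if every slot has at most $W$ peers, of which at most $h/2$ belong to any one worker.

Given a schedule, call an oracle \emph{restricted} if its reply to a query $(x,i)$ of worker $p$ at level $j$ is a fixed measurable function of $(j,x,p,i)$, the tables $1,\dots,j-1$, and the single vector $a_{p,i,j}$. Let $x_q$ denote the point chosen at slot $q$.

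\begin{lemma}\label{lem:adaptive}
Fix a schedule of length $J$, and suppose that either
\begin{enumerate}
\item[(a)] the schedule has width $W$ and all tables are noisy of width $W$; or
\item[(b)] all tables are alternating, and $\lambda(r,p,l)\equiv p\pmod2$ for every query slot.
\end{enumerate}
Run any $R$-round algorithm against a restricted oracle. With probability at least $1-(RP\B+1)J2^ne^{-d_0/128}$,
\begin{equation}\label{eq:cone}
\langle u_j,x_q^{(j)}\rangle\le\tfrac14\|x_q^{(j)}\|\qquad\text{for all slots $q$ and all $j\ge\lambda(q)$.}
\end{equation}
\end{lemma}

It follows that a successful algorithm cannot have a schedule that is both short and narrow.

\begin{proposition}\label{prop:lower}
Let $P\ge2$, $\eps\le L\Delta/2$ and $R=R^*$. Put $c_1=(2048\,C_0)^{-2}$ and $c_2=(65\cdot2048\,C_0)^{-1}$. Then:
\begin{enumerate}
\item[(i)] $R>c_1N/(\B P)$;
\item[(ii)] a schedule of width $0$ has length $J\ge c_2L\Delta/\eps$, and a schedule of width $W$ with $1\le W\le c_1\nu$ has length $J\ge c_2\delta\Delta/(\eps\sqrt W)$;
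\item[(iii)] $R+1\ge c_2\zeta\Delta/\eps$.
\end{enumerate}
\end{proposition}

We apply (ii) to three schedules, whose levels last one query, part of a round, and several rounds. They give the three remaining terms of \eqref{eq:rate}.

\begin{theorem}\label{thm:lower}
Let $P\ge2$, $\B\ge1$ and $\eps\le L\Delta/2$. In both the offline and the online case,
\[
R^*=\Theta\left(1+\frac{N}{\B P}+\frac{\Delta}{\eps}\left(\zeta+\frac{L}{\B}+\frac{\delta\sqrt{\B\wedge m}}{\B}+\frac{\delta\sqrt N}{\B P}\right)\right).
\]
\end{theorem}

\begin{corollary}[First-order heterogeneity]\label{cor:first}
In Theorem \ref{thm:lower}, restrict the class further by requiring $\|\nabla f_p(x)-\nabla f_{p'}(x)\|\le\zeta_1$ for all $x,p,p'$. The minimax complexity is $\Theta(\mathcal R(0))$ if $\zeta_1^2\le\eps/48$, and $\Theta(\mathcal R(\zeta))$ if $\zeta_1^2\ge(96\,C_0)^2\eps$.
\end{corollary}

\begin{remark}[Scope]
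Some restriction on $\eps$ is necessary, since $x^{\out}=0$ succeeds when $\eps\ge2L\Delta$. The dimension of the hard instances grows with the other parameters, including $P$. The theorem makes no lower bound claim in a fixed dimension.
\end{remark}

\section{Conclusion and Future Work}

We determined the communication complexity of the problem class of \citet{murata2021} up to universal constants. For $\delta=L$, the local term decreases as $1/\sqrt\B$ until the budget reaches the effective local sample size $m$, and as $1/\B$ afterwards. BVR-L-SGD is optimal in the first regime, and R-BVR is optimal in both.

Our results are theoretical, and we have not evaluated the refresh step experimentally. The parameters of R-BVR depend on $L,\delta,\zeta,\sigma$ and $\Delta$, and it would be useful to attain \eqref{eq:rate} without knowing them. Another question is how the minimax rate changes when only some of the workers take part in each round.

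\appendix

\section{Analysis of Local-Routine (Algorithm \ref{alg:local})}\label{app:local}

\subsection*{Proof of Lemma \ref{lem:descent}}
By the $L$-smoothness of $f$ and the polarization identity,
\begin{align*}
f(y_{k+1})-f(y_k)&\le-\eta\langle\nabla f(y_k),v_k\rangle+\frac{L\eta^2}2\|v_k\|^2\\
&=-\frac\eta2\Big(\|\nabla f(y_k)\|^2+(1-L\eta)\|v_k\|^2-\|v_k-\nabla f(y_k)\|^2\Big).
\end{align*}
Use $1-L\eta\ge1/2$ and rearrange. \qed

\subsection*{Proof of Lemma \ref{lem:local}}
Write $v_k-\nabla f(y_k)=(v_0-\nabla f(y_0))+e_k+\beta_k$, where
\[
e_k=v_k-v_0-\nabla f_1(y_k)+\nabla f_1(y_0),\qquad
\beta_k=\nabla(f_1-f)(y_k)-\nabla(f_1-f)(y_0).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:move}
\E\|y_k-y_0\|^2\le\eta^2K^2V\qquad(0\le k\le K).
\end{equation}
By Assumption \ref{as:het}, $\|\nabla^2(f_1-f)\|\le\zeta$. So $\nabla(f_1-f)$ is $\zeta$-Lipschitz, and $\E\|\beta_k\|^2\le\eta^2\zeta^2K^2V$.

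We have $e_0=0$. At a positive multiple $k$ of $Q$, \eqref{eq:batch} gives $\E\|e_k\|^2\le4\sigma_Q^2$. At every other $k$, the increment
\[
e_k-e_{k-1}=g_Z(y_k,y_{k-1})-\nabla f_1(y_k)+\nabla f_1(y_{k-1})
\]
has mean zero given the past. Thus \eqref{eq:batch} gives $\E\|e_k\|^2\le\E\|e_{k-1}\|^2+\eta^2\delta^2\E\|v_{k-1}\|^2$. Unrolling to the last multiple of $Q$,
\[
\E\|e_k\|^2\le4\sigma_Q^2+\eta^2\delta^2\sum_{k'=Q\lfloor k/Q\rfloor}^{k-1}\E\|v_{k'}\|^2 .
\]
Each $k'$ occurs for at most $\bar Q$ values of $k<K$. Hence $\frac1K\sum_{k<K}\E\|e_k\|^2\le4\sigma_Q^2+\eta^2\delta^2\bar QV$. The lemma follows from $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$. \qed

\subsection*{Proof of Proposition \ref{prop:local}}
Average Lemma \ref{lem:descent} over $k<K$, take expectations, and insert Lemma \ref{lem:local}. The coefficient of $V$ is $1/2$ on the left and at most $1/4$ on the right. \qed

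\section{Analysis of R-BVR (Algorithm \ref{alg:main})}\label{app:global}

\subsection*{Proof of Lemma \ref{lem:global}}
Let $E_t=\E\|\widetilde v_t-\nabla f(x_t)\|^2$. Given the past, the workers' sampling errors are independent and centered. If $T$ divides $t$, then \eqref{eq:batch} gives $E_t\le\sigma_{\widetilde b}^2/P$. Otherwise \eqref{eq:batch} and \eqref{eq:move} give
\[
E_t\le E_{t-1}+\frac{\delta^2}{PK}\E\|x_t-x_{t-1}\|^2\le E_{t-1}+\frac{\eta^2\delta^2K}{P}V_{t-1}.
\]
Unroll to the last multiple of $T$ and sum over $t$. Each $V_{t'}$ occurs at most $T-1$ times. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}
The choice \eqref{eq:eta} ensures
\[
\eta\le\frac1{2L},\qquad \eta^2(\delta^2\bar Q+\zeta^2K^2)\le\frac1{16},\qquad \frac{\eta^2\delta^2K(T-1)}P\le\frac1{16}.
\]
Apply Proposition \ref{prop:local} conditionally at each iteration, take expectations, and sum. The function values telescope to at most $\Delta$. By Lemma \ref{lem:global},
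\[
ST\,\E\|\nabla f(x^{\out})\|^2+\frac14\sum_tV_t\le\frac{2\Delta}{\eta K}+ST\Big(\frac{3\sigma_{\widetilde b}^2}P+12\sigma_Q^2\Big)+\frac3{16}\sum_tV_t .
\]
Since $3/16\le1/4$, the sums of $V_t$ can be dropped. Divide by $ST$. \qed

\subsection*{Proof of Corollary \ref{cor:upper}}
Either $\widetilde b=h$ or $\widetilde b>12\nu/P$. Likewise, either $Q=h$ or $Q>48\nu$. With the choice of $S$, each of the three terms in Theorem \ref{thm:upper} is therefore at most $\eps/4$. Moreover,
\[
\bar Q\le48(\B\wedge m),\qquad T-1\le\frac{\widetilde b-1}{\B}\le\frac{12N}{\B P}.
\]
It follows that
\[
\frac1{\eta K}\le\frac{2L}\B+4\zeta+\frac{4\delta\sqrt{48(\B\wedge m)}}{\B}+\frac{4\delta\sqrt{12N}}{\B P}.
\]
The number of rounds is at most $7ST\le7T+56\Delta/(\eta K\eps)=O(\mathcal R(\zeta))$. \qed

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection*{Proof of Lemma \ref{lem:chain}}
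(i) Since $|s_j|<1$ and $0\le\psi_j\le1$, we have $F(0)\le0$ and $F(x)\ge\|x\|^2/8-2J$.

\medskip\noindent
(ii) By linearity, we may assume $\max_j\|\theta_j\|\le1$. Fix a unit direction $v\in\R^{Jd_0}$, and let dots denote derivatives along it. Put $w_j=\|v^{(j)}\|$ and $w_0=0$, so that $\sum_jw_j^2=1$. Hessians are symmetric, so it suffices to bound $|\ddot F|$, $|\dot G|$ and $|\ddot G|$ by a universal constant.

Within one block, dropping its index and writing $\chi=\sqrt{1+\|x\|^2}$,
\[
\dot\rho=\frac{(\mathrm{Id}-\rho\rho^\top)v}{\chi},\qquad
\ddot\rho=-\frac{2\langle x,v\rangle v+\|v\|^2x}{\chi^3}+\frac{3\langle x,v\rangle^2x}{\chi^5}.
\]
So $\phi_j=\langle\theta_j,\rho(x^{(j)})\rangle$ satisfies $|\phi_j|\le1$, $|\dot\phi_j|\le w_j$ and $|\ddot\phi_j|\le6w_j^2$. The same bounds hold for $s_j$.

Let $c=\sup|\psi''|$. Taylor's theorem gives $0\le\psi(s-\psi'(s)/c)\le\psi(s)-\psi'(s)^2/(2c)$. Hence $\psi'^2\le2c\psi$, and
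\[
|\dot\psi_j|\lesssim\sqrt{\psi_j}\,w_j,\qquad|\ddot\psi_j|\lesssim w_j^2\qquad(0\le j\le J).
\]
By the product rule, the second derivative of $\psi_{j-1}(1+s_j)$ is $O(w_{j-1}^2+w_j^2)$. Summing gives $|\ddot F|\lesssim1$.

In the same way, $\psi_{j-1}\phi_j$ and its first two derivatives are $O(\psi_{j-1}+w_{j-1}^2+w_j^2)$. Also $|\dot\Sigma_j|\lesssim\sqrt{\Sigma_j}$ by Cauchy--Schwarz, and $|\ddot\Sigma_j|\lesssim1$. Thus $e^{-\Sigma_j}$ and its first two derivatives are $O((1+\Sigma_j)e^{-\Sigma_j})=O(e^{-\Sigma_j/2})$. Therefore
\[
|\dot G|+|\ddot G|\lesssim\sum_{j=1}^J(\psi_{j-1}+w_{j-1}^2+w_j^2)e^{-\Sigma_j/2}\le2+\sum_{j=1}^J\psi_{j-1}e^{-\Sigma_j/2}.
\]
Set $\Sigma_0=\Sigma_1+1$. The intervals $[\Sigma_j,\Sigma_{j-1}]$ lie in $[0,\infty)$, have disjoint interiors, and have lengths $\psi_{j-1}\le1$. The last sum is therefore at most $e^{1/2}\int_0^\infty e^{-t/2}\,dt=2e^{1/2}$.

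\medskip\noindent
(iii) Let $j$ be the first index with $s_j<1/2$, so that $\psi_{j-1}=1$. Write $s=s_j$, $u=u_j$, $y=\rho(x^{(j)})$ and $\chi=\sqrt{1+\|x^{(j)}\|^2}$. Then $x^{(j)}=\chi y$ and $\|y\|^2=1-\chi^{-2}$. Block $j$ of the gradient is
\[
\nabla_jF=\frac\chi4y-\frac\alpha\chi(u-sy).
\]
Here $\alpha=1+\psi'(s)(1+s_{j+1})$ if $j<J$, and $\alpha=1$ if $j=J$. In both cases $\alpha\ge1$. We compute
\[
\langle\nabla_jF,y-u\rangle=\frac{\chi(1-s)}4-\frac1{4\chi}+\frac\alpha\chi\Big(1-s^2-\frac s{\chi^2}\Big).
\]
If $|s|\le1/2$, the last bracket is at least $1/4$, so the right side is at least $\chi(1-s)/4\ge1/8$. If $s<-1/2$, the bracket is nonnegative, so the right side is at least $3/8-1/4=1/8$. The claim follows from $\|y-u\|\le2$. \qed

\subsection*{Proof of Lemma \ref{lem:hide}}
Condition on the independent randomness. For any $y'$ independent of $u$ with $\|y'\|\le1$, Hoeffding's inequality gives
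\begin{equation}\label{eq:hoeffding}
\Pr(\langle u,y'\rangle\ge1/4)\le e^{-d_0/32}.
\end{equation}
This settles the case $I=\emptyset$, so assume $I\neq\emptyset$ and hence $W\ge1$.

Let $k_p\le h/2$ be the number of pairs of $I$ at worker $p$. Define
\[
\mu_{p,i}=\frac{\mathbf 1_{(p,i)\in I}}{16\sqrt W\,(1-k_p/h)},\qquad \xi'_{p,i}=\xi_{p,i}+\mu_{p,i}u .
\]
Then $\sum_{p,i}\mu_{p,i}^2\le|I|/(64W)\le1/64$. For $(p,i)\in I$, substitution shows that
\[
a_{p,i}=16\sqrt W\Big(\xi'_{p,i}-\frac1h\sum_{i'}\xi'_{p,i'}\Big).
\]
Hence $y=Y(\xi')$ for a measurable map $Y$ into the unit ball that does not depend on $u$.

Let $\Lambda$ be the density of the law of $(u,\xi')$ with respect to the law of $(u,\xi)$. Given $u$, these are Gaussian laws with covariance $\mathrm{Id}/d_0$, and their means are at squared distance $\sum\mu_{p,i}^2$. Thus
\[
\E\Lambda(u,\xi)^2=\exp\Big(d_0\sum_{p,i}\mu_{p,i}^2\Big)\le e^{d_0/64}.
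\]
Since $Y(\xi)$ is independent of $u$, Cauchy--Schwarz and \eqref{eq:hoeffding} give
\[
\Pr(\langle u,Y(\xi')\rangle\ge1/4)=\E\big[\Lambda(u,\xi)\mathbf 1_{\langle u,Y(\xi)\rangle\ge1/4}\big]\le\big(e^{d_0/64}e^{-d_0/32}\big)^{1/2}=e^{-d_0/128}.
\]
\qed

\subsection*{Proof of Lemma \ref{lem:adaptive}}
Fix a slot $q$ of level $j$. We apply \eqref{eq:hoeffding} and Lemma \ref{lem:hide} to blocks divided by their norms, leaving a zero block equal to zero.

The ancestor relation is transitive, and all ancestors of $q$ have level at most $j$. By induction over them, $x_q$ is a function of the seed and the tables $1,\dots,j$. So $x_q$ is independent of $u_{j'}$ for $j'>j$. By \eqref{eq:hoeffding}, the inequality \eqref{eq:cone} fails for $(q,j')$ with probability at most $e^{-d_0/32}$.

In case (b), the entry $a_{p,i,j}$ used in any reply of level $j$ is zero. Then $x_q$ is independent of $u_j$ as well, and the same bound holds for $(q,j)$.

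In case (a), fix a $W$-small set $I$. Modify the replies of level $j$ by using $0$ in place of $a_{p,i,j}$ whenever $(p,i)\notin I$. Let $x_{q,I}$ be the resulting point at $q$. It is a function of the seed, the tables $1,\dots,j-1$, and $(a_{p,i,j})_{(p,i)\in I}$. By Lemma \ref{lem:hide}, its $j$-th block violates \eqref{eq:cone} with probability at most $e^{-d_0/128}$.

Now let $I^*$ be the random set of pairs $(p,i)$ queried at the peers of $q$ in the unmodified run. It is $W$-small because the schedule has width $W$. On the event $I^*=I$, induction over the ancestors of $q$ shows that the modification changes none of their queries or replies, so $x_q=x_{q,I}$. The failure event for $(q,j)$ is therefore contained in the union of the failure events of the $x_{q,I}$. There are at most $2^n$ sets $I$.

A union bound over the $RP\B+1$ slots and the $J$ blocks completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}
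In each part we assume that the claim fails and construct a random instance. For every $R$-round algorithm, with probability at least $1/2$, the instance will be admissible and $\|\nabla f(x^{\out})\|^2\ge3\eps$. This contradicts $R=R^*$, since an algorithm that succeeds on every admissible instance has $\E[\mathbf 1_{\mathrm{admissible}}\|\nabla f(x^{\out})\|^2]\le\eps$.

Gaussian concentration gives $\Pr(\|\xi_{p,i,j}\|>2)\le e^{-d_0/2}$. So, with probability at least $1-nJe^{-d_0/2}$, noisy tables satisfy
\begin{equation}\label{eq:norm}
\|a_{p,i,j}-u_j\|\le64\sqrt W\qquad\text{for all }p,i,j.
\end{equation}
Once $J$ is fixed, we choose $d_0$ so large that
\[
nJe^{-d_0/2}+(RP\B+1)J2^ne^{-d_0/128}\le1/2 .
\]

\paragraph{Part (i).}
Suppose $W:=RP\B\le c_1N$. Then $R\B\le h/2$, so the constant schedule with $J=1$ has width $W$. Draw one noisy table of width $W$, and set
\[
\ell(x,z_{p,i})=\frac L2\|x\|^2-2\sqrt\eps\,\langle a_{p,i,1},x\rangle .
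\]
All the $f_p$ equal $f$, the losses are $L$-smooth, and the initial gap is $2\eps/L\le\Delta$. The gradient noise does not depend on $x$. Under \eqref{eq:norm}, its norm is at most $128\sqrt{W\eps}\le\sigma$, so the instance is admissible.

The oracle of this instance is itself restricted, so Lemma \ref{lem:adaptive} applies. Under \eqref{eq:cone},
\[
\|\nabla f(x^{\out})\|^2=\|Lx^{\out}-2\sqrt\eps\,u_1\|^2\ge L^2\|x^{\out}\|^2-L\sqrt\eps\,\|x^{\out}\|+4\eps\ge\tfrac{15}4\eps .
\]
This is the required contradiction.

\paragraph{The instance for parts (ii) and (iii).}
Take a schedule and tables as in Lemma \ref{lem:adaptive}, and set
\[
\gamma=32\sqrt\eps,\qquad\kappa=\frac{2J\gamma^2}{\Delta}=\frac{2048J\eps}\Delta,\qquad
\ell(x,z_{p,i})=\frac{\gamma^2}\kappa H_{p,i}\Big(\frac{\kappa x}\gamma\Big).
\]
This scaling multiplies gradients by $\gamma$ and Hessians by $\kappa$. The objective is $f(x)=(\gamma^2/\kappa)F(\kappa x/\gamma)$, so Assumption \ref{as:gap} holds by Lemma \ref{lem:chain}(i). Note that, for any $X$,
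\begin{equation}\label{eq:kappa}
J<c_2X\Delta/\eps\quad\Longrightarrow\quad65\,C_0\kappa<X .
\end{equation}

Let $H^{[j]}_{p,i}$ be obtained from the formula for $H_{p,i}$ by replacing $\psi_j,\dots,\psi_J$ with zero, also inside the sums $\Sigma_{j'}$. Its summands of index above $j$ vanish. Those of index below $j$ involve only the tables $1,\dots,j-1$. Since $\Sigma_j$ becomes zero, the two summands of index $j$ combine into
\[
-\psi_{j-1}\big(1+\langle a_{p,i,j},\rho(x^{(j)})\rangle\big),
\]
where the explicit occurrences of $u_j$ have cancelled. Hence the oracle that answers at level $j$ with the rescaled $H^{[j]}_{p,i}$ is restricted.

Run the algorithm against this oracle, and suppose that \eqref{eq:cone} holds. That condition is invariant under positive scaling. So for each slot $q$, the point $\kappa x_q/\gamma$ lies in the open set
\[
\{x:\ s_j<1/4\text{ for all }j\ge\lambda(q)\}.
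\]
On this set, $H_{p,i}^{[\lambda(q)]}=H_{p,i}$. By induction over the slots, the run against the true oracle with the same seed has the same queries, replies and output. The output has level $J$, so Lemma \ref{lem:chain}(iii) gives
\[
\|\nabla f(x^{\out})\|^2\ge\gamma^2/256=4\eps .
\]
It remains to check that the instance is admissible when the claim fails.

\paragraph{Part (ii).}
Use noisy tables of width $W$. Then $f_p=f$ for all $p$, so Assumption \ref{as:het} holds. Under \eqref{eq:norm}, Lemma \ref{lem:chain}(ii) gives, for every sample and every point,
\begin{gather*}
\|\nabla\ell-\nabla f\|\le64\,C_0\gamma\sqrt W=2048\,C_0\sqrt{W\eps}\le\sigma,\\
\|\nabla^2\ell-\nabla^2f\|\le64\,C_0\kappa\sqrt W,\qquad\|\nabla^2\ell\|\le C_0\kappa(1+64\sqrt W).
\end{gather*}
The first line gives Assumption \ref{as:var}.

If $W=0$, there is no noise, and \eqref{eq:kappa} with $X=L$ gives Assumption \ref{as:smooth}. If $W\ge1$, apply \eqref{eq:kappa} with $X=\delta/\sqrt W$. Both Hessian bounds are then at most $65\,C_0\kappa\sqrt W<\delta\le L$, which gives Assumptions \ref{as:smooth} and \ref{as:delta}.

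\paragraph{Part (iii).}
Let $J=R+1$ and use alternating tables. Let $\lambda(r,p,l)$ be the element of $\{r,r+1\}$ with the parity of $p$, and give the output level $J$. Slots of rounds before $r$ have level at most $r$. So this is a schedule, and it satisfies condition (b) of Lemma \ref{lem:adaptive}.

All samples of a worker have the same loss, so Assumptions \ref{as:var} and \ref{as:delta} hold. We have $\|a_{p,i,j}-u_j\|\le2$ and $\|a_{p,i,j}-a_{p',i',j}\|\le3$. Lemma \ref{lem:chain}(ii) and the linearity of $G$ give
\begin{equation}\label{eq:alt}
\|\nabla^2\ell\|\le3C_0\kappa,\qquad\|\nabla^2f_p-\nabla^2f_{p'}\|\le3C_0\kappa,\qquad\|\nabla f_p-\nabla f_{p'}\|\le96\,C_0\sqrt\eps .
\end{equation}
By \eqref{eq:kappa} with $X=\zeta$, we have $3C_0\kappa\le\zeta/2\le L$. This gives Assumptions \ref{as:het} and \ref{as:smooth}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}
Corollary \ref{cor:upper} is the upper bound. For the lower bound, it suffices to show that each term of \eqref{eq:rate} is $O(R)$, where $R=R^*$.

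First let $n<\infty$. Proposition \ref{prop:lower}(i) gives $R\ge1$ and $R=\Omega(N/(\B P))$. Part (iii) then gives $R=\Omega(\zeta\Delta/\eps)$. The other three terms come from part (ii). In each schedule below, the output has level $J$ and has no peers.

\paragraph{The term $L/\B$.}
Take $\lambda(r,p,l)=(r-1)\B+l$ and $J=R\B+1\le2R\B$. This schedule has width $0$, so $R\ge c_2L\Delta/(2\B\eps)$.

\paragraph{The term $\delta\sqrt{\B\wedge m}/\B$.}
Let $W=\lfloor c_1(\B\wedge m)\rfloor$. If $W=0$, then $\delta\sqrt{\B\wedge m}\le L/\sqrt{c_1}$, and the previous bound suffices. Otherwise take
\[
\lambda(r,p,l)=(r-1)\lceil\B/W\rceil+\lceil l/W\rceil,\qquad J=R\lceil\B/W\rceil+1\le3R\B/W .
\]
The peers of a slot belong to its own worker and round, and there are fewer than $W\le h/2$ of them. So the schedule has width $W\le c_1\nu$. Since $W\ge c_1(\B\wedge m)/2$,
\[
R\ge\frac{c_2\delta\Delta\sqrt W}{3\B\eps}=\Omega\Big(\frac{\delta\Delta\sqrt{\B\wedge m}}{\B\eps}\Big).
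\]

\paragraph{The term $\delta\sqrt N/(\B P)$.}
Let $\tau=\lfloor c_1N/(\B P)\rfloor$. If $\tau=0$, then $N\le\B P/c_1$. We always have $N\le Pm$, so in this case $N\le P(\B\wedge m)/c_1$, and the previous bound suffices.

Otherwise $R\ge\tau\ge1$ by Proposition \ref{prop:lower}(i). Take
\[
\lambda(r,p,l)=\lceil r/\tau\rceil,\qquad J=\lceil R/\tau\rceil+1\le3R/\tau .
\]
A slot has at most $\tau\B\le c_1h\le h/2$ peers at each worker. So the schedule has width $W=\tau\B P\le c_1\nu$. Since $\tau\ge c_1N/(2\B P)$,
\[
R\ge\frac{c_2\delta\Delta}{3\eps}\sqrt{\frac{\tau}{\B P}}=\Omega\Big(\frac{\delta\Delta\sqrt N}{\B P\eps}\Big).
\]

\paragraph{The online case.}
Consider offline instances with $h=1\vee\lceil\nu\rceil$. They have $m=N=\nu$, as in the online case. Their uniform distributions define admissible online instances. If infinite support is required, attach to each sample an independent continuous label that the loss ignores.

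An offline algorithm can simulate any online algorithm on these instances with the same number of rounds, by including the independent uniform sample indices in its seed. The offline lower bound therefore applies to online algorithms. \qed

\subsection*{Proof of Corollary \ref{cor:first}}
The instances in parts (i) and (ii) of Proposition \ref{prop:lower} have $f_p=f$. So the lower bound $\Omega(\mathcal R(0))$ holds for every $\zeta_1\ge0$. If $\zeta_1\ge96\,C_0\sqrt\eps$, then by \eqref{eq:alt} the instance of part (iii) also belongs to the restricted class. This gives $\Omega(\mathcal R(\zeta))$, which Corollary \ref{cor:upper} matches.

Now let $\zeta_1^2\le\eps/48$. In the proof of Lemma \ref{lem:local}, use the bound $\|\beta_k\|\le2\zeta_1$. That is the only place where the upper bound uses Assumption \ref{as:het}. Lemma \ref{lem:local}, Proposition \ref{prop:local} and Theorem \ref{thm:upper} then hold with $\zeta$ replaced by $0$ and $12\zeta_1^2\le\eps/4$ added to their right sides. The parameters of Corollary \ref{cor:upper} with $\zeta=0$ therefore achieve $\E\|\nabla f(x^{\out})\|^2\le\eps$ in $O(\mathcal R(0))$ rounds. \qed

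\end{document}
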